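# On forgetting in convolutional recurrent neural networks near their critical point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the initial state of a convolutional recurrent network can influence a single unit, in the worst case over initial states and inputs. The activation is $z/\sqrt{1+|z|^2}$, the gain is $e^{-1/\tau}$ with $1\le\tau\le\infty$, and the unitary kernel has a finitely supported generator spanning all $D$ dimensions of the layer. For every such kernel on the infinite layer, we prove that the influence after $n$ steps is $(\sum_{j\le n}e^{2j/\tau}j^{-D})^{-1/2}$ up to constant factors. At the critical point, forgetting is therefore logarithmic for $D=1$ and fails for $D\ge2$. Near that point, for $D\ge2$, it has a cutoff at time about $\frac{D-1}{2}\tau\log\tau$. We also determine the effect of a weak constant background on the critical layer, and show that this layer can oscillate without input exactly when $D\ge3$. On critical periodic layers of $N$ units with $D\ge2$ and a local Gaussian generator, the influence lasts a time of order $N$ with high probability, the largest order possible for any unitary connectivity.

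## I. Background

A recurrent network is useful if it remembers its inputs for a while, and reliable if it eventually forgets how it was initialized. The second requirement is the *echo state property* [1]. It is automatic for strict contractions. Mayer [2] showed that, for suitable activations, finite networks keep it at the critical point, where forgetting can slow down to a power law.

Unitary convolutional networks [3] are critical in every mode at once, and they carry traveling waves, which have been proposed as a substrate for working memory [4]. Without input, a finite layer always comes to rest [5]. Chandra and Magnasco [6] analyzed steady states and small perturbations of these networks. They found that a background input $I$ sets a relaxation time proportional to $I^{-2/3}$, and they computed how waves attenuate as they spread from a point.

Waves that can spread from a point can also converge on one. On the way in they are dilute, and the activation function hardly damps them. So we ask: *how long must one wait before a given unit is guaranteed to have forgotten the initial state, however large the layer is?*

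The closest results we know concern partial differential equations. For the Schrödinger equation on the line with cubic damping, small localized solutions gain a logarithmic decay [7], and the optimal $L^2$ rate is $(\log t)^{-1/2}$ [8,9]. Under short-range nonlinear damping, solutions can instead scatter [10]. These results concern individual solutions of finite mass, whereas we need bounds uniform over all bounded states and all inputs. Gallay and Slijepčević [11] treat extended dissipative systems of infinite energy. They prove relaxation on time average in dimensions one and two, and give periodic orbits of inhomogeneous reaction-diffusion equations in higher dimensions. Theorem 5(a) adapts their principle. Refocusing a backward linear wave is the mechanism of dispersive blow-up [12].

Here we obtain matching upper and lower bounds, valid for all times, uniformly up to the critical point, and with no genericity assumption on the kernel. They reveal a *cutoff*, in the sense familiar from Markov chains [13], whose location depends on the dimension of the layer.

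## II. The Model

A complex layer on $\mathbb Z^D$ evolves by

$$Z_{n+1}=\phi(\gamma\,U\otimes Z_n+I_n),\qquad \phi(z)=\frac{z}{\sqrt{1+|z|^2}},\qquad \gamma=e^{-1/\tau}, \tag{1}$$

where $1\le\tau\le\infty$. The critical case $\tau=\infty$ is the model of [6]. Initial states are bounded and inputs are arbitrary.

The kernel is the convolutional exponential $U=e_\otimes^A$, with $A(-x)=-\overline{A(x)}$. **Throughout, the support of $A$ is finite and spans $\mathbb R^D$.** If it did not span, the layer would split into independent layers of lower dimension. The standard example is $A=i\Delta$.

For two orbits driven by the same input, put $W_n=(Z_n-Z_n')/2$ and define

$$F_\tau(n)=\sup|W_n(0)|,\qquad n\ge1. \tag{2}$$

The supremum is over both initial states and the input. It is at most $1$ and is nonincreasing in $n$.

Restricting to states and inputs of period $L$ gives the periodic layer of $N=L^D$ units, and a quantity $F^L_\tau(n)\le F_\tau(n)$. Any data are a pointwise limit of periodic data. Since $U$ is summable, dominated convergence gives $F^L_\tau(n)\to F_\tau(n)$ as $L\to\infty$. Thus $F_\tau$ is the best guarantee valid for periodic layers of every size.

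### A. Notation

We abbreviate $U\otimes f$ to $Uf$, and write $\tilde f(k)=\sum_xf(x)e^{-ik\cdot x}$. Then $\tilde U=e^{-i\omega}$, where the dispersion relation $\omega=i\tilde A$ is a real trigonometric polynomial. In particular $U(x)$ decays faster than any exponential. The Hessian of $\omega$ is denoted $H$.

Norms are $\ell^p$ norms over the layer. The constants $c,C>0$ depend only on the kernel unless stated otherwise, and $f\asymp g$ means $cg\le f\le Cg$.

## III. Basic analysis

### A. Inequalities for the activation function

As in [6], we regard $\phi$ as a flow: it is the time-one map of $\dot z=-\frac12|z|^2z$. Follow two solutions $z,z'$ and put $\rho=|z|^2+|z'|^2$. Expanding both sides shows that

$$\mathrm{Re}\big[(|z|^2z-|z'|^2z')\overline{(z-z')}\big]=\tfrac12\rho|z-z'|^2+\tfrac12(|z|^2-|z'|^2)^2 .$$

Hence $m=|z-z'|^2/4$ obeys $\frac{d}{dt}m^{-1}\ge\rho/(2m)$. We have $\rho\ge2m$, and also $\rho\ge|z'(1)|^2$ for $t\le1$. Integrate using first the former bound, and then the average of the two. With $w=(z-z')/2$ and $w^+=(\phi(z)-\phi(z'))/2$, this gives

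$$|w^+|^{-2}\ge|w|^{-2}+1, \tag{3}$$

$$|w^+|^{-2}\ge e^{|\phi(z')|^2/4}\,|w|^{-2}+\tfrac12 . \tag{4}$$

By (3), a step of (1) never increases $\ell^2$ distances. Therefore *an approximate orbit stays within the sum of its one-step $\ell^2$ defects of the true orbit with the same initial state.*

Next fix $y\in\mathbb C$. Since $\big||z|^2z-|z'|^2z'\big|\le\frac32\rho|z-z'|$, along the flow

$$\tfrac{d}{dt}|z-z'-y|^2\le\tfrac12\rho\,|z-z'|\,(3|y|-|z-z'|).$$

The right side is positive only if $|z-z'|<3|y|$, and then $\rho\le C(|y|^2+|z'|^2)$. Hence

$$|\phi(z)-\phi(z')-y|^2\le|z-z'-y|^2+C|y|^2(|y|^2+|z'|^2). \tag{5}$$

Finally, the dissipation at one unit is $d(z)=|z|^2-|\phi(z)|^2=|z|^2|\phi(z)|^2$. It satisfies

$$|\phi(z)|^4\le d(z),\qquad |z-\phi(z)|=\frac{d(z)}{|z|+|\phi(z)|}\le\tfrac12d(z)^{3/4}. \tag{6}$$

So $|\phi(z)-y|^2-|z-y|^2\le-d+d^{3/4}|y|$, and Young's inequality gives

$$|\phi(z)-y|^2\le|z-y|^2+\tfrac14\big(|y|^4-d(z)\big). \tag{7}$$

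### B. The backward light cone

The kernel $U$ has infinite range, so it has no strict light cone. We now construct weights that replace one without any error term.

For $\xi\in\mathbb R^D$ let $\kappa(\xi)=\max_k2\,\mathrm{Im}\,\omega(k-i\xi/2)$. This is nonnegative, because the function being maximized has mean zero. Conjugating by an exponential, as in [14], and using Plancherel's theorem,

$$\sum_xe^{-\xi\cdot x}|Uf|^2\le e^{\kappa(\xi)}\sum_xe^{-\xi\cdot x}|f|^2 .$$

Fix $\mu>0$ and $h\ge0$. For the $2D$ vectors $\xi=\pm\mu e_i$ set $g_{\xi,j}(x)=e^{\xi\cdot x-j\kappa(\xi)-h}$. Add the index $\xi=0$, with $g_{0,j}=1$, and define

$$\chi_j=\Big(\sum_\xi g_{\xi,j}\Big)^{-1},\qquad V_j=\sum_x\chi_j(x)\le C_{\mu,h}(1+j)^D .$$

Split a bounded $f$ into the pieces $f_\xi=g_{\xi,j+1}\chi_{j+1}f$, which sum to $f$. By Cauchy–Schwarz in $\xi$,

$$\sum_x\chi_j|Uf|^2\le\sum_{\xi,x}\frac{|Uf_\xi|^2}{g_{\xi,j}}\le\sum_{\xi,x}\frac{|f_\xi|^2}{g_{\xi,j+1}}=\sum_x\chi_{j+1}|f|^2 . \tag{8}$$

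Suppose now that, for some $\Gamma\ge1$ and $\sigma>0$, at every site and time

$$|W_{t+1}|^{-2}\ge\Gamma\,|UW_t|^{-2}+\sigma . \tag{9}$$

Put $M_j=\sum_x\chi_j|W_{n-j}|^2$. The function $m\mapsto m/(\Gamma+\sigma m)$ is increasing and concave. Jensen's inequality for the probability weights $\chi_j/V_j$, followed by (8), gives $M_j^{-1}\ge\Gamma M_{j+1}^{-1}+\sigma/V_j$. Iterating,

$$\sum_x\chi_0|W_n|^2\le\Big(\sigma\sum_{j=0}^{n-1}\frac{\Gamma^j}{V_j}\Big)^{-1}. \tag{10}$$

On a finite layer with any unitary connectivity, the same argument applies with $\chi_j\equiv1$ and $V_j=N$.

### C. Curvature of the dispersion relation

For lower bounds we need waves that disperse in every direction. Every kernel in our class has some.

Write $\omega=\sum_{x\in X}c_xe^{ik\cdot x}$, where all $c_x\ne0$ and $X$ spans $\mathbb R^D$. By the Cauchy–Binet formula,

$$\det H=(-1)^D\sum_{\{x_1,\dots,x_D\}\subset X}\det(x_1,\dots,x_D)^2\,c_{x_1}\cdots c_{x_D}\,e^{ik\cdot(x_1+\dots+x_D)} .$$

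Weight the points of $X$ by a linear functional taking distinct values on them. With distinct weights the basis of greatest total weight is unique: it is the greedy one. Its frequency therefore occurs in exactly one nonzero term, and $\det H\not\equiv0$.

Take a ball on which $\nabla\omega$ is a diffeomorphism and does not vanish. Let $\Lambda$ be the local Legendre transform, so that $\nabla\Lambda=(\nabla\omega)^{-1}$. Suppose that $\nabla\omega\cdot H^{-1}\nabla\omega$ vanished on the whole ball. Then $v\cdot\nabla^2\Lambda(v)v\equiv0$, so $\Lambda(tv)=tp(v)+q(v)$ for $t$ near $1$, with smooth $p,q$. Differentiating in $v$ and putting $s=1/t$ yields

$$s\,\nabla\omega\big(\nabla p(v)+s\nabla q(v)\big)=v .$$

By analyticity this holds for all real $s$. At $s=0$ it says $v=0$, a contradiction.

Therefore *there is a ball $B$ on which $\nabla\omega$ is a diffeomorphism and $\nabla\omega\cdot H^{-1}\nabla\omega\ne0$.* For $D\ge2$, the second condition says that the level surfaces of $\omega$ in $B$ have nonzero Gaussian curvature.

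We shrink $B$ so that its diameter, and the oscillation of $\omega$ on it, are less than $1$. If $U$ is not real, the analytic function $\tilde U(k)\tilde U(-k)-1$ is not identically zero, and we also arrange that it has no zero in $B$.

### D. Converging waves

We use stationary phase in the following form [15, §7.7]. Let $\nabla\omega$ be a diffeomorphism on an open set $O$. Let $f$ range over smooth functions with a common compact support in $O$ and uniform bounds on each derivative. Then, for $j\ge1$,

$$\int\frac{f(k)\,e^{i(k\cdot x+j\omega(k))}}{(2\pi)^{D/2}}\,dk=\frac{e^{i\Theta_j(x)}f(k_*)}{j^{D/2}|\det H(k_*)|^{1/2}}+O\Big(\frac{j^{-D/2-1}}{1+|x|/j}\Big). \tag{11}$$

Here $k_*\in O$ solves $\nabla\omega(k_*)=-x/j$, and the real phase $\Theta_j$ does not depend on $f$. If there is no such $k_*$, the main term is absent.

Fix $\psi$ with $0\le\tilde\psi\in C_c^\infty(B)$ and $\psi(0)=1$, and put $u_j=U^{-j}\psi$. By (11) and unitarity,

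$$\|u_j\|_\infty\le C(1+j)^{-D/2},\qquad\|u_j\|_4^4\le C(1+j)^{-D}. \tag{12}$$

Run (1) without input from $Z_0=a\gamma^{-n}u_n$, and let $\varepsilon_j=\|Z_{n-j}-a\gamma^{-j}u_j\|_2^2$. Then $\varepsilon_n=0$, and (7) gives

$$\varepsilon_j\le\gamma^2\varepsilon_{j+1}+\tfrac14a^4\gamma^{-4j}\|u_j\|_4^4 .$$

Hence

$$\|Z_n-a\psi\|_2^2\le\tfrac14a^4Q_n,\qquad Q_n=\sum_{j=0}^{n-1}e^{2j/\tau}\|u_j\|_4^4 .$$

Choose $a=|\psi(0)|Q_n^{-1/2}$, and take $-Z$ as the second orbit. This gives

$$F_\tau(n)\ge\tfrac12|\psi(0)|^2\,Q_n^{-1/2}. \tag{13}$$

The derivation of (13) works for any nonzero $\psi\in\ell^2$, and equally on periodic layers.

## IV. Results

### A. The forgetting law and its cutoff

We first combine the two bounds. The input cancels from the difference of two preactivations, so (3) gives (9) with $\Gamma=e^{2/\tau}$ and $\sigma=1$. Use (10) with $\mu=1$ and $h=0$ for the upper bound, and (12)–(13) for the lower bound. Both involve the same sum,

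$$S_\tau(n)=\sum_{j=1}^n e^{2j/\tau}j^{-D}.$$

To evaluate it, let $D\ge2$ and $n\ge2\tau$. The terms with $j\le\tau$ have sum $\asymp1$. For $\tau<j\le n$ we have

$$n^{-D}\le j^{-D}\le n^{-D}\big(1+(n-j)/\tau\big)^D .$$

Therefore $S_\tau(n)\asymp1+\tau e^{2n/\tau}n^{-D}$, and we have proved the following.

**Theorem 1.** *On the infinite layer, uniformly in $n\ge1$ and $1\le\tau\le\infty$,*

$$F_\tau(n)\asymp S_\tau(n)^{-1/2}. \tag{14}$$

*The lower bound needs no input. In particular, $F_\infty(n)\asymp(\log(1+n))^{-1/2}$ for $D=1$, and $F_\infty(n)\asymp1$ for $D\ge2$. For $D\ge2$, every real $s$ and all finite $\tau\ge\tau_0(s)$,*

$$F_\tau(n)\asymp\min(1,e^{-s})\quad\text{at}\quad n=\Big\lfloor\tau\Big(\tfrac{D-1}{2}\log\tau+\tfrac D2\log\log\tau+s\Big)\Big\rfloor, \tag{15}$$

*with constants independent of $s$.*

Every mode of the linearized network decays on the timescale $\tau$. Yet for $D\ge2$ the worst-case influence stays of order one for a diverging number of these relaxation times, and then decays within a window of width of order $\tau$.

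### B. The exact constant in one dimension

Consider $D=1$ and $\tau=\infty$, and measure the influence on a window:

$$E_r(n)=\sup\sum_{|x|\le r}|W_n(x)|^2 .$$

We will show that it is governed by the spread of group velocities, $\Delta v=\max\omega'-\min\omega'$.

Since $\chi_j\le\min(1,g_{\mu,j}^{-1},g_{-\mu,j}^{-1})$, we have $V_j\le v_\mu j+C_{\mu,h}$, where $v_\mu=(\kappa(\mu)+\kappa(-\mu))/\mu$. Taylor's formula gives $v_\mu\to\Delta v$ as $\mu\to0$. By (10),

$$\limsup_{n\to\infty}E_r(n)\log n\le(1+2e^{\mu r-h})\,v_\mu .$$

Letting $h\to\infty$ and then $\mu\to0$ bounds the left side by $\Delta v$.

To attain this bound we fill the light cone evenly, so that Jensen's inequality is nearly an equality. We use a logarithmically modified profile, as in long-range scattering [9].

Let $J$ be the range of $\omega'$ with its finitely many critical values removed. Choose one inverse branch of $\omega'$ over each component of $J$. This gives an open set $O$ of wavenumbers that $\omega'$ maps diffeomorphically onto $J$. For real $f\in C_c^\infty(J)$ define

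$$\Psi[f](x)=(2\pi)^{-1/2}\int_Of(\omega'(k))\,|\omega''(k)|^{1/2}e^{ikx}\,dk .$$

Then $\|\Psi[f]\|_2^2=\int f^2$. By (11), the wave $y=U^{-j}\Psi[f]$ has sup norm $O(j^{-1/2})$, and it equals $j^{-1/2}e^{i\Theta_j(x)}f(-x/j)$ up to an $\ell^2$ error $O(j^{-1})$. Applying the same formula to $f^3$,

$$\big\||y|^2y-j^{-1}U^{-j}\Psi[f^3]\big\|_2=O(j^{-2}). \tag{16}$$

Fix $\eta\in C_c^\infty(J)$ with $0\le\eta<1$; constants may now depend on $\eta$. For $0\le s\le1$ put $f_s=\eta/\sqrt{1-s\eta^2}$, which solves $\partial_sf_s=\frac12f_s^3$. Set

$$\mathcal H=\sum_{i=1}^n\frac1i,\qquad s_j=\frac1{\mathcal H}\sum_{i=1}^j\frac1i,\qquad Y_j=\mathcal H^{-1/2}U^{-j}\Psi[f_{s_j}] .$$

For $1\le j\le n$, both $UY_j-Y_{j-1}$ and $UY_j-\phi(UY_j)$ equal

$$\frac{\mathcal H^{-3/2}}{2j}\,U^{-(j-1)}\Psi[f_{s_j}^3]$$

up to an $\ell^2$ error $O(\mathcal H^{-3/2}j^{-2})$. For the first expression this is Taylor's formula in $s$. For the second it follows from (16) and $\phi(y)=y-\frac12|y|^2y+O(|y|^5)$. When $j=1$, every term is already $O(\mathcal H^{-3/2})$.

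The defects of the sequence $Y_n,\dots,Y_0$ thus sum to $O(\mathcal H^{-3/2})$. The input-free orbit starting at $Y_n$ therefore satisfies $\mathcal H^{1/2}Z_n\to\Psi[\eta]$ in $\ell^2$ as $n\to\infty$. Take $Z'=-Z$, and note that $\int\eta^2$ can be made arbitrarily close to $\Delta v$.

**Theorem 2.** *On the critical infinite layer with $D=1$, $\limsup_nE_r(n)\log n\le\Delta v$ for every $r$, and*

$$\lim_{r\to\infty}\ \liminf_{n\to\infty}E_r(n)\log n=\Delta v .$$

### C. Periodic layers

Consider next a periodic layer with $\tau=\infty$. The finite version of (10) gives $F^L_\infty(n)^2\le N/n$, and we also have $F^L_\infty\le F_\infty$. To match these bounds by (13), we must control the interference of waves that have wrapped around the layer.

Put $t_j=\|U^{-j}\psi\|_4^4$. With wavenumbers now in the discrete Fourier grid,

$$t_j=N^{-3}\sum_{p,q,r}\tilde\psi(p)\tilde\psi(p+q)\tilde\psi(p+r)\tilde\psi(p+q+r)\,e^{ij\Omega}, \tag{17}$$

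$$\Omega=\omega(p)-\omega(p+q)-\omega(p+r)+\omega(p+q+r).$$

**One dimension.** For bounded $L$, the choice $\psi=\delta_0$ gives $Q_n\le n$, which suffices. For large $L$, periodize the $\psi$ of Section III D, so that $\psi(0)\ge\frac12$. In a nonzero term of (17), the four wavenumbers can be taken in the interval $B$. Since $\omega''$ is bounded away from zero on the convex hull of the support of $\tilde\psi$, we have $c|qr|\le|\Omega|\le2$.

Now $Q_n\le2\sum_j(1-|j|/2n)_+\,t_j$. Summing over $j$ produces a Fejér kernel, bounded by $C\min(n,1/(n\Omega^2))$. The terms with $qr=0$ contribute at most $Cn/L$. For fixed $p$ and $q=2\pi m/L\ne0$, the sum of this bound over $r\ne0$ is at most $C\min(nL,L^2/|m|)$. Thus

$$Q_n\le\frac{Cn}{L}+C\sum_{m=1}^L\min\Big(\frac nL,\frac1m\Big)\le C\Big(\frac nL+\log(1+n)\Big).$$

**Higher dimensions.** Here we use the random disk kernels of [6], with Gaussian entries. Let the $K(x)$ be independent centered real Gaussians of a fixed positive variance for $|x|\le R$, where $R\ge\sqrt2$, and zero elsewhere. Set

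$$A(x)=\frac{K(x)-K(-x)}2+i\,\frac{K(x)+K(-x)}2 . \tag{18}$$

Then $\omega(k)=\sum_xK(x)(\sin k\cdot x-\cos k\cdot x)$, and $\Omega$ is a centered Gaussian. Pairing $x$ with $-x$ shows that its variance is a constant times

$$\sum_{|x|\le R}a_q(x)^2a_r(x)^2,\qquad a_q(x)=|1-e^{iq\cdot x}| .$$

Let $e$ and $e'$ be coordinate vectors maximizing $a_q$ and $a_r$ respectively. By the triangle inequality, at one of the sites $e$, $e'$, $e+e'$ both functions are at least half of these maxima. The third site is needed only if $e\ne e'$, so it lies in the disk. Hence $\mathrm{Var}\,\Omega\ge c|q|^2|r|^2$ for $q,r\in(-\pi,\pi]^D$.

Take $\psi=\delta_0$, so that $\tilde\psi\equiv1$, and put $G=\sum_{|j|<N}t_j$. Since $\mathbb E\,e^{ij\Omega}=e^{-j^2\mathrm{Var}\,\Omega/2}$,

$$\mathbb E\,G\le4+C\Big(\frac1N\sum_{q\ne0}\frac1{|q|}\Big)^2\le C\qquad(D\ge2),$$

where the $4$ accounts for $q=0$ or $r=0$. By Markov's inequality, $G\le C/\delta$ with probability at least $1-\delta$.

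To reach later times we use Wiener's positivity argument. The coefficients in (17) and the Fejér kernel are nonnegative, so for every integer $j_0$,

$$\sum_j\Big(1-\frac{|j-j_0|}N\Big)_+t_j\le\sum_j\Big(1-\frac{|j|}N\Big)_+t_j\le G .$$

The triangles with $j_0\in N\mathbb Z$ sum to one. Hence $Q_n\le(2+n/N)G$ for all $n$, and (13) completes the proof of the following.

**Theorem 3.** *Consider critical periodic layers.*

*(a) For $D=1$ and every kernel, $F^L_\infty(n)^{-2}\asymp\log(1+n)+n/L$, uniformly in $n$ and $L$.*

*(b) For $D\ge2$, the ensemble (18) and any $\delta>0$, there is $c_\delta>0$, independent of $L$, with the following property. For each $L$, with probability at least $1-\delta$,*

$$c_\delta\min\big(1,\sqrt{N/n}\big)\le F^L_\infty(n)\le\min\big(1,\sqrt{N/n}\big)\quad\text{for all }n\ge1 .$$

The upper bound in (b) holds for every unitary connectivity on $N$ units. By this measure, a two-dimensional layer with a random $3\times3$ generator is within a constant factor of the best dense unitary network.

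### D. Relaxation toward a background

We return to the infinite layer, with $\tau=\infty$ and $D\ge2$, and to the setting of [6]. A constant input $I^*$ sustains a uniform state $Z^*=\phi(z^*)$, where $z^*=\tilde U(0)Z^*+I^*$. After a common phase rotation, $z^*=b>0$. Let $T_\epsilon$ be the first time from which every orbit satisfies $\|Z_n-Z^*\|_\infty\le\epsilon$. We will show that it exceeds the linear timescale $b^{-2}$ by a logarithm.

Take $Z'\equiv Z^*$. For $b\le1$, (4) gives (9) with $\Gamma=e^{b^2/8}$ and $\sigma=\frac12$. Keeping only the last term in (10),

$$\|Z_n-Z^*\|_\infty^2\le Cn^De^{-b^2n/8}.$$

So $T_\epsilon\le Cb^{-2}\log(1/b)$ once $b$ is small enough in terms of $\epsilon$.

For the lower bound, note that a deviation $Y$ from $Z^*$ is mapped to $\phi(b+UY)-\phi(b)$. The second derivatives of $\phi$ are $O(|z|)$, so

$$\phi(b+y)-\phi(b)=\alpha y+\beta\bar y+O(b|y|^2+|y|^3),$$

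$$\alpha=\frac{1+b^2/2}{(1+b^2)^{3/2}},\qquad\beta=-\frac{b^2/2}{(1+b^2)^{3/2}} .$$

Here $\alpha\ge\alpha+\beta\ge e^{-2b^2}$. We need a converging wave adapted to the conjugate term. Let $0<a\le1$.

If $U$ is real, $Y_j=a(\alpha+\beta)^{-j}\,\mathrm{Re}\,u_j$ satisfies $\alpha UY_j+\beta\overline{UY_j}=Y_{j-1}$ exactly.

Otherwise let $\bar U$ be the conjugate kernel, whose transform is $1/\tilde U(-k)$. By the choice of $B$, we can solve $(U-\bar U)v_0=U\psi$ with $\tilde v_0\in C_c^\infty(B)$. Put

$$v_j=U^{-j}v_0,\qquad Y_j=a\alpha^{-j}\big(u_j+\alpha^{-1}\beta\,\overline{v_j}\big).$$

Since $\bar Uv_j+u_{j-1}=v_{j-1}$,

$$\alpha UY_j+\beta\overline{UY_j}=Y_{j-1}+a\alpha^{-j-1}\beta^2\,\bar Uv_j .$$

In both cases $Y_j$ and $UY_j$ have $\ell^2$ norm at most $Cae^{2b^2j}$. By (11) and $D\ge2$, their sup norm is at most $Cae^{2b^2j}/j$. The defect of the nonlinear step from $Y_j$ to $Y_{j-1}$ is therefore at most

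$$C\big(b^4e^{2b^2j}+b\,e^{4b^2j}j^{-1}+a^3e^{6b^2j}j^{-2}\big).$$

Take $n=\lfloor\frac18b^{-2}\log(1/b)\rfloor$, so that $e^{2b^2n}\le b^{-1/4}$, and sum over $1\le j\le n$. The first two terms contribute $o(1)$ as $b\to0$. The third contributes at most $Ca^3$ from $j\le b^{-2}$, and $O(b^{5/4})$ from the rest.

The orbit starting at $Z^*+Y_n$ thus has $|Z_n(0)-Z^*|\ge a-Ca^3-o(1)$. This exceeds $a/2$ for a small fixed $a$ and all small $b$. Moreover $\|Y_n\|_\infty=O(b^{7/4})$.

**Theorem 4.** *On the critical infinite layer with $D\ge2$, there is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $0<b\le b_0(\epsilon)$,*

$$T_\epsilon\asymp b^{-2}\log(1/b).$$

*The lower bound is realized by initial states with $\|Z_0-Z^*\|_\infty=o(|Z^*|)$ as $b\to0$.*

If $\tilde U(0)=1$, as for $A=i\Delta$, then $b\sim(2|I^*|)^{1/3}$ and

$$T_\epsilon\asymp|I^*|^{-2/3}\log(1/|I^*|).$$

The power law of [6] sets the unit of time. A ripple much weaker than the background can still produce a spike of order one after logarithmically many such units.

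### E. Repeated echoes and oscillations without input

So far the worst initial state has depended on $n$. We now follow single orbits on the critical infinite layer.

**Time averages for $D\le2$.** Put $X_n=UW_n$, which is bounded by $\|U\|_1$ for $n\ge1$. By (3), $|W_{n+1}|^2\le|X_n|^2-c_0|X_n|^4$ for some $c_0>0$. Let $\zeta\ge0$ be finitely supported with $\zeta(0)=1$, and set

$$P_n=\sum_x\zeta^2|X_n|^4,\qquad\mathcal E=\sum_{x,y}|U(x-y)|\,(\zeta(x)-\zeta(y))^2 .$$

Unitarity gives

$$\sum_x\zeta^2(|X_n|^2-|W_n|^2)=\sum_{x,y}U(x-y)\big(\zeta(x)^2-\zeta(y)^2\big)W_n(y)\overline{X_n(x)} .$$

Use $|s^2-t^2|\le2\sqrt{st}\,|s-t|+|s-t|^2$, the bound $|W_n|\le|X_{n-1}|$, and the inequalities of Hölder and Young. The right side is at most

$$C\mathcal E^{1/2}(P_nP_{n-1})^{1/4}+C\mathcal E\le\tfrac{c_0}4(P_n+P_{n-1})+C\mathcal E .$$

Telescoping the bounded sequence $\sum_x\zeta^2|W_n|^2$, we get $\limsup_TT^{-1}\sum_{n\le T}P_n\le C\mathcal E$.

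Now $|W_{n+1}(0)|^4\le P_n$. Also, $\mathcal E$ is at most $C$ times the nearest-neighbor Dirichlet energy of $\zeta$, because $\sum_x|x|^2|U(x)|<\infty$. For $D\le2$ the infimum of that energy is zero, by the recurrence of $\mathbb Z^D$ [16]. So $|W_n(0)|^4$ has time average zero.

**Repeated echoes for $D\ge2$.** Let $Z'$ be an input-free orbit with $Z_0'\in\ell^2$. Its total dissipation is finite, so (6) gives $\sum_t\|Z'_t\|_4^4<\infty$. Start another orbit at $Z_0=Z_0'+au_n$. By (5),

$$\|Z_n-Z_n'-a\psi\|_2^2\le C\sum_{j<n}\Big(a^4\|u_j\|_4^4+a^2\|u_j\|_4^2\,\|Z'_{n-1-j}\|_4^2\Big).$$

The first sum is at most $Ca^4$ by (12). The second is a convolution of two square-summable sequences, so it tends to zero, as does $Z_n'(0)$. For a small $a$ independent of $Z'$, we conclude that $|Z_n(0)|>a/2$ for all large $n$.

Apply this repeatedly, starting from $Z'=0$. Each step of (1) is Lipschitz in the sup norm, and $\|u_n\|_\infty\to0$. We can therefore choose $n_1<n_2<\cdots$ growing so fast that $Z_0=a\sum_iu_{n_i}$ converges uniformly, has sup norm as small as we like, and satisfies $|Z_{n_i}(0)|\ge a/4$ for every $i$.

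**Oscillations for $D\ge3$.** Take $\theta$ in the open set $\omega(\{\tilde\psi>0\})$; constants may now depend on $\theta$. Put $\mathcal U=e^{i\theta}U$ and

$$y_s(x)=(2\pi)^{-D}\int_{B\cap\{\omega=\theta+s\}}\tilde\psi(k)\,e^{ik\cdot x}\,\frac{d\Sigma(k)}{|\nabla\omega(k)|},$$

where $d\Sigma$ is surface measure. Then $y_s=0$ for $|s|\ge1$, $\mathcal Uy_0=y_0$, and $\langle y_0,\psi\rangle>0$.

The Fourier transform of a smooth compactly supported density on a hypersurface of nonzero Gaussian curvature is $O(|x|^{-(D-1)/2})$, uniformly over compact smooth families [15, §7.7]. So $|y_s(x)|\le C(1+|x|)^{-(D-1)/2}$. Differentiating under the integral in local coordinates gives $|\partial_sy_s(x)|\le C(1+|x|)$.

For $0<\nu<1$, the coarea formula yields

$$G_\nu:=(1-\nu\mathcal U^*)^{-1}\psi=2\pi y_0+\int_{-\pi}^{\pi}\frac{y_s-y_0}{1-\nu e^{is}}\,ds .$$

Since $|1-\nu e^{is}|\ge c|s|$, the two bounds on $y_s$ imply

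$$|G_\nu(x)|\le C(1+|x|)^{-(D-1)/2}\log(2+|x|).$$

For $D\ge3$ we have $2(D-1)>D$. Thus $y_0$ and $G_\nu$ are bounded in $\ell^4$, uniformly in $\nu$.

The map $E\mapsto\phi(ay_0+\nu\mathcal UE)-ay_0$ sends $\ell^2$ to itself by (7), and is a contraction by (3). Let $E$ be its fixed point, and put

$$X=ay_0+\nu\mathcal UE,\qquad\Phi_\nu=\phi(X)=ay_0+E .$$

Summing (7) with $z=X$ and $y=ay_0$ gives $\sum_xd(X)\le a^4\|y_0\|_4^4$. By (6), $\|\Phi_\nu\|_4\le Ca$ and $\|\Phi_\nu-X\|_{4/3}\le Ca^3$. Since $\Phi_\nu-X=(1-\nu\mathcal U)E$,

$$|\langle E,\psi\rangle|=|\langle\Phi_\nu-X,G_\nu\rangle|\le Ca^3 .$$

For a small fixed $a$, it follows that $|\langle\Phi_\nu,\psi\rangle|\ge ca$ for all $\nu$.

Let $\nu\to1$ along a sequence for which $\Phi_\nu$ converges pointwise to some $\Phi$. Fatou's lemma gives $\Phi\in\ell^4$. Since $U$ and $\psi$ are summable, dominated convergence gives $\Phi=\phi(e^{i\theta}U\Phi)$ and $\langle\Phi,\psi\rangle\ne0$. Finally, $\phi$ commutes with rotations, so $e^{-in\theta}\Phi$ is an orbit.

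**Theorem 5.** *Consider the critical infinite layer.*

*(a) If $D\le2$, any two orbits with the same input satisfy $T^{-1}\sum_{n\le T}|W_n(x)|^4\to0$ at every site. In particular, no nonzero input-free orbit has the form $e^{-in\theta}\Phi$.*

*(b) If $D\ge2$, there are initial states, tending to zero at infinity and of arbitrarily small sup norm, whose input-free orbits have $\limsup_n|Z_n(0)|\ge c$.*

*(c) If $D\ge3$, for every $\theta$ in some open interval there is a nonzero $\Phi\in\ell^4$ such that $e^{-in\theta}\Phi$ is an input-free orbit.*

## V. Conclusions

Film a stone falling into a pond and play the film backward: a barely visible ring gathers itself into a splash. A unitary kernel permits such motions, and the activation function can prevent one only by damping the ring before it arrives. A wave that is $j$ steps from its focus occupies about $j^D$ units, so it loses a fraction of order $j^{-D}$ of its energy per step. Equation (14) says that no initial state and no input does better, beyond a constant factor.

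At the critical point, this sorts infinite layers into three classes. A line forgets, though only logarithmically. A plane forgets on time average, but can produce echoes of fixed size at arbitrarily late times. In three or more dimensions, waves arriving from infinity can sustain an oscillation, although every finite layer comes to rest.

These are worst-case statements. The states that realize them have carefully aligned phases, and we make no claim about typical states or about how many inputs can be stored at once. We have not proved the lower bound of Theorem 3(b) for every deterministic kernel. Nor have we shown that a background produces a sharp cutoff like (15); Theorem 4 gives only the order of the delay.
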